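# The undecidability of quadratic termination in Powell's method for minimization without derivatives

Claude

*Autonomous unpublished manuscript*

The procedure recommended by Powell in 1964 uses a determinant test to decide whether a direction of search is to be changed. It is shown that, with exact arithmetic and exact line searches, this test enables the procedure to execute any two-counter program while it minimizes a positive definite quadratic. The exact minimum is reached if the program stops, and otherwise the convergence is only linear. Hence, for a certain large number of variables, no algorithm can decide whether the procedure terminates on a given quadratic with real algebraic coefficients.

## 1. Introduction

A minimization method is usually judged first by what it does to a positive definite quadratic. Powell (1964) gave a basic procedure that minimizes a quadratic in $n$ variables in $n$ iterations, provided that its directions remain independent. To protect their independence he recommended a second procedure, which changes a direction only if a certain determinant increases. He noted that a conjugate direction may then be lost, so that extra iterations are needed. Zangwill (1967) showed that the basic procedure can fail on a quadratic, and he and Brent (1973) proposed other safeguards. Toint and Callier (1977) proved superlinear convergence, under hypotheses on the behaviour of the iterations, for a class of methods that includes Powell's. These results do not say which quadratics the recommended procedure minimizes exactly, or how many extra iterations it may need.

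It will be proved that, for one fixed large $n$ and for real algebraic data, the first question is undecidable and the second has no computable bound. Simple piecewise linear maps are known to simulate Turing machines (Koiran, Cosnard and Garzon, 1994), and the path of the simplex method is PSPACE-hard to predict (Fearnley and Savani, 2015). There are also problems whose minimizers cannot be computed (Lee, Boche and Kutyniok, 2023). Here the function is an unconstrained quadratic, and both its minimum and every iterate can be calculated exactly, so the difficulty is due entirely to the procedure.

The result is stated in Section 2. In Section 3 directions are constructed along which a sequence of searches has a prescribed effect. In Section 4 a program is executed with the aid of a certain finite system of vectors. The existence of this system is proved by perturbation: two limiting problems are solved in Sections 5 and 6, and they are combined in Section 7. The limitations of the result are discussed in Section 8.

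## 2. The procedure and the main result

The directions $\xi_1,\dots,\xi_n$ are initially the co-ordinate directions, and an iteration has three stages.

(i) Starting at $p_0$, minimize $f$ along each direction in turn, arriving at $p_n$. Let the largest of the $n$ reductions be $\Delta$, and let it occur along $\xi_m$.

(ii) Put $f_1=f(p_0)$, $f_2=f(p_n)$, $f_3=f(2p_n-p_0)$. If $f_3\ge f_1$ or
$$(f_1-2f_2+f_3)(f_1-f_2-\Delta)^2\ge\tfrac12\Delta(f_1-f_3)^2,$$
keep the directions and continue from $p_n$. This is a *rejection*.

(iii) Otherwise delete $\xi_m$, put $p_n-p_0$ at the end of the list, and continue from the minimum on the line through $p_0$ and $p_n$. This is an *acceptance*.

All operations are exact, and the procedure *terminates* if it reaches the exact minimum.

A positive definite quadratic may be written as $|x|^2$ by a choice of origin, additive constant and inner product. Let $\mu=|p_n-p_0|$. As Powell found, the test compares $\Delta$ with $\mu^2$:
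$$\text{there is an acceptance if and only if }\Delta>\mu^2. \tag{1}$$
Indeed, with $S=f_1-f_2\ge\Delta$, the two conditions in (ii) become $S\le\mu^2$ and $(\mu^2-\Delta)(S^2-\mu^2\Delta)\ge0$.

A *two-counter program* acts on non-negative integers $r_1,r_2$. It is a finite list of instructions of the forms "add one to $r_i$ and go to $j$", "if $r_i>0$ subtract one from it and go to $j$, otherwise go to $j'$", and "stop".

**Theorem 1.** *For every two-counter program there are an integer $n$, a real algebraic number $q\in(0,1)$, and quadratics $f_a$ in $n$ variables with the following properties. The coefficients of $f_a$ are polynomials in $a$, of degree at most two, with real algebraic coefficients, and its second derivative matrix is positive definite for every real $a$. Let the procedure be applied to $f_a$ from the origin, where $a=q^{2N}$ and $N\ge0$ is an integer.*

*If the program stops when started with counters $(N,0)$, the procedure terminates. Otherwise there are infinitely many acceptances, and every iteration multiplies $f_a-\min f_a$ by a factor lying in a closed subinterval of $(0,1)$ that is independent of $N$.*

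There is a program for which no algorithm decides, given $N$, whether it stops from $(N,0)$ (Minsky, 1967, Chapter 14). For the corresponding quadratics termination is undecidable. The number of iterations in the terminating cases is not bounded by any computable function of $N$, since such a bound would give a decision. Yet the condition numbers are bounded, because $0\le a\le1$.

## 3. How the first $n-1$ directions are chosen

A search for the least value of $|x|^2$ along $\xi$ is the orthogonal projection on to $\xi^\perp$. Products of orthogonal projections were characterized by Kuo and Wu (1989). A variant is needed in which the directions are independent and the steps are short.

**Theorem 2.** *Let $M$ be a linear map of a finite-dimensional Euclidean space $F$, with $\|M\|<1$, and let $\delta>0$. There is a finite-dimensional Euclidean space $V\supset F$ with a basis such that searching along its members in turn takes each $x\in F$ to $Mx$, no step being longer than $\delta|x|$.*

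Choose $\rho\in(\|M\|,1)$ and a large integer $k$. Let $N_1,\dots,N_{k-1}$ be equally spaced maps from $\rho I$ to $M$. Let $\rho_1,\dots,\rho_{k-1}$ decrease in equal steps from $\rho$ to a fixed number exceeding $\rho^2$. The matrices $\Omega_j=\rho_jI-N_j^TN_j$ are uniformly positive definite. Maps $U_j$ from $F$ into a space orthogonal to $F$ are required, with
$$U_j^TU_j=\Omega_j,\qquad U_{j-1}^TU_j=\rho_jI-N_{j-1}^TN_j .$$
If $D=N_j-N_{j-1}$, the Schur complement of $\Omega_j$ in the prescribed Gram matrix of $(U_{j-1},U_j)$ is
$$(\rho_{j-1}-\rho_j)I-D^T(I+N_j\Omega_j^{-1}N_j^T)D .$$
It is positive definite for large $k$, its terms being of orders $1/k$ and $1/k^2$. So $U_{k-1},\dots,U_1$ can be constructed in succession, each using $\dim F$ new dimensions. The resulting space $V_0\supset F$ has dimension $k\dim F$.

Put $\Pi_0=I$, $\Pi_j=N_j+U_j$ for $0<j<k$, and $\Pi_k=M$. Then $(\Pi_{j-1}-\Pi_j)^T\Pi_j=0$ for $1\le j\le k$. Hence, if $V_j$ is the range of $\Pi_{j-1}-\Pi_j$, projection on to $V_j^\perp$ takes $\Pi_{j-1}x$ to $\Pi_jx$. The sum of the $V_j$ contains $(I-M)F=F$, so it contains the range of every $U_j$. It is therefore $V_0$, and by dimension it is direct.

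Finally enlarge each $V_j$ to a large dimension $2^l$ by adding a new space orthogonal to everything else. A Hadamard matrix provides an orthonormal basis of the enlarged space whose members have projections on $V_0$ of length $(2^{-l}\dim F)^{1/2}\le\delta$. These bases, taken in order, prove the theorem.

## 4. How a program is executed

The program is drawn as a flow chart with three kinds of node. A *fork* has one entry and two exits, "yes" and "no". A *join* has two entries and one exit. An *end* has one entry only.

An addition is represented by a fork that will always answer yes. A conditional instruction is represented by a fork whose no exit leads to a second fork that will always answer yes. Stops and unused no exits lead to ends, and joins are inserted where arcs meet. If an instruction has no entry, one is supplied from a new, unreachable, conditional instruction whose other exit leads to itself. Every circuit then contains a yes exit.

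Replace each arc by a directed path of 1000 edges, and call the resulting graph $\Gamma$. The first edge of a yes exit is a *yes edge*. Each edge has a label $(\nu_1,\nu_2,\nu_3)$, and always $\nu_0=0$. The label is $(1,1,1)$, with these exceptions:

- the yes edge of an addition to $r_1$ has the label $(3,1,1)$;
- the yes edge of a test of $r_1$ has the label $(-1,0,1)$, and the next edge has $(1,2,1)$;
- for $r_2$ the first two entries of these labels are interchanged.

List the neighbours of each vertex $v$, with predecessors before successors, and at a fork with the yes successor before the other. At an end, put $v$ itself after its predecessor. If $\tau$ immediately follows $u$ in the list, $(u,v,\tau)$ is a *run at $v$*. A vertex will represent a value of the last direction, an edge an acceptance, and a run a sequence of rejections. Throughout, $B=I-M$.

**Theorem 3.** *There are a number $q\in(0,1)$ and, for each run, a length $\ell$ and real numbers $\alpha_0,\dots,\alpha_{\ell-1}$ and $\gamma\ne0$, such that the following holds for each $i=0,1,2,3$. There is a finite-dimensional Euclidean space $E_i$, with a linear map $M$, unit vectors $w_v$, and non-zero vectors $P_{vu}$ for all neighbours $v,u$, satisfying (a)–(d).*

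*(a) If $i>0$ then $\|M\|<1$. The space $E_0$ is the orthogonal sum of an invariant subspace on which $\|M\|<1$ and the line through a vector $\omega=M\omega$, and $\langle w_v,\omega\rangle\neq0$.*

*(b) For each run $(u,v,\tau)$ the points*
$$x_0=P_{vu},\qquad x_{s+1}=Mx_s-\alpha_sw_v \tag{2}$$
*are orthogonal to $w_v$, and $x_\ell=\gamma P_{v\tau}$, where $P_{vv}=0$.*

*(c) For $0\le s<\ell$, $|x_s-x_{s+1}|>|\alpha_s|$, except when $s=0$ and $v\to u$.*

*(d) For each edge $v\to u$, with $c=q^{\nu_i}$,*
$$\langle w_u,w_v\rangle=0,\qquad BP_{vu}=cw_u-w_v,\qquad P_{vu}-2cw_u=-cP_{uv}.$$

The essential feature is that $\alpha_s$ and $\gamma$ are the same in all four spaces, while $c$ is not. Theorem 1 will now be deduced.

Write the orthogonal sum of the $E_i$ as $F\oplus\mathbb R\omega$. Apply Theorem 2 to $F$, obtaining $\xi_1,\dots,\xi_{n-1}$. Take $\delta$ less than all the finitely many ratios $|x_s-x_{s+1}|/|x_s|$ and $c/|P_{vu}|$, which are positive. The function $|x|^2$ is minimized on $V\oplus\mathbb R\omega$.

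Let superscripts indicate the four spaces. Suppose that, apart from non-zero scalar factors, the last direction and the current point are
$$w=\sum a_iw_v^{(i)},\qquad p=\sum a_ix^{(i)},\qquad a_i>0, \tag{3}$$
where $x$ is a point of a run at $v$. The first $n-1$ searches take $p$ to $Mp$. There are two cases, and in both the choice of $\delta$ makes these first steps shorter than $\mu$.

If $x=x_s$ is covered by (c), the last search gives $\sum a_ix_{s+1}^{(i)}$, by (b). It reduces the function by $\alpha_s^2\sum a_i^2<\mu^2$, so there is a rejection.

If $x=P_{vu}$ with $v\to u$, then (d) shows that the last search gives
$$Mp-w=p-\sum a_iq^{\nu_i}w_u^{(i)}.$$
It reduces the function by $\sum a_i^2$. By (1) there is an acceptance precisely when
$$\sum a_i^2(1-q^{2\nu_i})>0. \tag{4}$$
In that event the last direction is replaced by $\sum a_iq^{\nu_i}w_u^{(i)}$. The new point is $-\sum a_iq^{\nu_i}P_{uv}^{(i)}$, because this lies on the line of search and is orthogonal to it. Thus (3) holds at $u$, with $a_i$ multiplied by $q^{\nu_i}$. If (4) fails at a yes edge, the second run at the fork begins, and it leads to the no exit.

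The counters are represented by $a_1=q^{2r_1}a_3$ and $a_2=q^{2r_2}a_3$, with $a_0=1$. Condition (4) holds at every edge whose three labels are positive. At the yes edge of a test of $r_1$ its left-hand side is
$$a_3^2(1-q^2)(1-q^{4r_1-2}),$$
which is positive exactly when $r_1\ge1$. This edge and the next together subtract one from $r_1$ and preserve $r_2$. The label $(3,1,1)$ adds one to $r_1$, and $(1,1,1)$ changes neither counter. The same holds for $r_2$, so the procedure follows the program. It reaches zero exactly when it completes the run at an end, that is, when the program stops.

Start at $x=P_{vu}$, where $v\to u$ enters the first instruction, with $(a_0,a_1,a_2,a_3)=(1,a,1,1)$ in (3), and define
$$f_a(y_1,\dots,y_n)=|p+y_1\xi_1+\dots+y_{n-1}\xi_{n-1}+y_nw|^2 .$$
The second derivative matrix is positive definite because $w\notin V$.

If the program does not stop, each iteration multiplies the squared length of each of the four components by one of finitely many numbers. These are positive. They are less than one because a non-zero vector orthogonal to $w_v$ is shortened by $M$, and the remaining searches act as orthogonal projections on its image in that component. This gives the assertion about the rate.

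Lastly, once the dimensions and run lengths are fixed, the requirements of Theorems 2 and 3 and the choice of $\delta$ form a first-order statement about real numbers. Such a statement holds for the reals if and only if it holds for the real algebraic numbers (Tarski, 1951). So all the data may be taken algebraic, and it remains only to prove Theorem 3.

## 5. A limiting inner product

Let $h$ be large, and put $\Lambda=\sum_{j=1}^h1/j$ and $\phi_j=1/(j\Lambda)$ for $1\le j\le h$. Put $\psi_j=\phi_j$, except that
$$\psi_1=\phi_1+\frac2{h-1},\qquad\psi_h=\phi_h-\frac2{h-1}.$$
Both sequences vanish for $j>h$, and both have sum one. If $Y=\sum j\phi_j$ then $\sum j\psi_j=Y-2$. For a neighbour $u$ of $v$ define
$$\begin{aligned}
\theta_{vu}&=0,& y_{vu}&=Y,& \alpha^\circ_s&=\textstyle\sum_{j>s}\phi_j&&\text{if }v\to u,\\
\theta_{vu}&=2,& y_{vu}&=2-Y,& \alpha^\circ_s&=-\textstyle\sum_{j>s}\psi_j&&\text{if }u\to v.
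\end{aligned}$$
Then $\alpha_0^\circ=1-\theta_{vu}$, $|\alpha_s^\circ|\le1$, $\alpha^\circ_{h-1}\ne0$ and $\sum_s\alpha_s^\circ=y_{vu}$.

The vectors of Theorem 3 will be sought in the form
$$w_v=Bz_v,\qquad P_{vu}=c_{vu}z_u-z_v+\theta_{vu}w_v, \tag{5}$$
where $c_{vu}=q^{\nu_i}=1/c_{uv}$ for an edge $v\to u$. At an end put $c_{vv}=1$ and $\theta_{vv}=y_{vv}=0$. The two vector identities in (d) are then automatic. Also, if $\alpha_0=\alpha_0^\circ$,
$$x_0-x_1=c_{vu}w_u-\theta_{vu}Mw_v. \tag{6}$$

If the yes edges are reversed, their former heads have no incoming edges, and so no directed circuit remains. Hence there are non-negative multiples $k_v$ of $h+1$ that strictly decrease along yes edges and strictly increase along all other edges. Put $K=\max k_v+2h+2$. Let $L$ be the space with formal basis $M^sz_v$, $0\le s\le K-k_v$, higher powers being zero.

**Theorem 4.** *If $h$ is large enough, $L$ has an inner product in which $\|M\|<1$, the $w_v$ are orthonormal, and $\langle Mw_v,w_v\rangle=0$. Moreover, let $x_s^\circ$ be defined by (2) and (5) with $c_{vu}=1$ and $\alpha_s=\alpha_s^\circ$. Then $x_s^\circ\perp w_v$, and $|x^\circ_s-x^\circ_{s+1}|>|\alpha_s^\circ|$ whenever $x_s^\circ\ne0$, except when $s=0$ and $v\to u$.*

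Let $A_{vu}=1$ if $v\to u$, and $A_{vu}=0$ otherwise, so that $\|A\|\le2$. Put $C_0=I$ and $C_s=\phi_sA-\psi_sA^T$ for $s\ge1$. On finite combinations of independent symbols $M^jw_u$, $j\ge0$, define a symmetric form by
$$\langle M^{j+s}w_u,M^jw_v\rangle=\rho^{2j}(C_s)_{vu}.$$
For $\rho=1$ this is a block Toeplitz form. Its symbol on $|t|=1$ is $I+\chi A+\bar\chi A^T$, where $\chi=\sum(\phi_jt^j-\psi_jt^{-j})$. The classical bound $|\sum_{j\le h}j^{-1}\sin jx|<2$ gives
$$|\chi|\le4/\Lambda+4/(h-1),$$
so the symbol is positive definite for large $h$.

For general $\rho$ the form is the Toeplitz form with blocks $\rho^{-s}C_s$, applied to the coefficients multiplied by $\rho^j$. So, for $\rho<1$ close to one, it is bounded below by a positive multiple of the sum of squares of these weighted coefficients. Also $|Mx|=\rho|x|$.

The space $L$ is the quotient by the span of the symbols with $j>K-k_u$. Give it the norm of distance from that span. This norm is Euclidean, and $\|M\|\le\rho$. Vectors of degree at most $h$ are orthogonal to that span, so inner products with them are unchanged.

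Since $z_u=\sum_jM^jw_u$ in $L$, it follows that $\langle P_{vu},w_v\rangle=0$, and that $\langle M^sP_{vu},w_v\rangle=\alpha^\circ_{s-1}$ for $s\ge1$. As $\langle M^sw_v,w_v\rangle=0$ for $s\ge1$, every $x_s^\circ$ is orthogonal to $w_v$.

Put $D_s=x_s^\circ-x_{s+1}^\circ$. Then $D_{s+1}=MD_s-(\alpha_s^\circ-\alpha_{s+1}^\circ)w_v$ is orthogonal to $w_v$, so
$$|D_{s+1}|^2=\rho^2|D_s|^2-(\alpha_s^\circ-\alpha_{s+1}^\circ)^2,\qquad s+1<h.$$
Let $\rho\to1$ and use (6). If $v\to u$ and $1\le s<h$,
$$|D_s|^2\to1-\sum_{j\le s}\phi_j^2>\Big(1-\sum_{j\le s}\phi_j\Big)^2=(\alpha_s^\circ)^2 .$$
If $u\to v$ and $0\le s<h$, then $|D_s|^2\to5-4\phi_1-\sum_{j\le s}\psi_j^2$, which exceeds one for large $h$. So the required inequalities hold for $s<h$ when $\rho$ is close to one. For $s\ge h$ they hold because $\alpha_s^\circ=0$ and $D_s=Bx_s^\circ$. This proves Theorem 4.

## 6. Solving the limiting equations

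The *source* $\sigma$ of a run $(u,v,\tau)$ is $u$, except that $\sigma=v$ if $u\to v$ is a yes edge. Thus $k_u+h<k_v$ when $\sigma=u$, and $k_u>k_v$ when $\sigma=v$. A run with $\sigma=v$ or $\tau=v$ is a *loop*.

Each run is given an integer $e$. On each path of 1000 edges choose three *blocks* of $4J$ consecutive runs, with $J=80$, separated by a few vertices from each other and from the ends of the path. In a block $e$ takes the values $3,2,3,2,\dots$ in the first half and $2,3,2,3,\dots$ in the second. Loops have $e=7$, and all remaining runs have $e=2$.

Choose integers $d_v\ge0$ that differ pairwise by more than $K$, and an even $H\ge8(K+\max d_v)$. Let $\Xi$ consist of forty distinct positive numbers, divided into sets $\Xi_0,\dots,\Xi_3$ of ten. Let $R$ be the ring of real polynomials in $t$ modulo $\prod_{x\in\Xi}(t^H-x)$. It is the direct sum of the rings $R_i$ defined similarly from the $\Xi_i$. Write $X=t^H$.

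For each run put $\lambda=eH+d_\tau-d_\sigma$, and consider the equation
$$Z_\tau=t^\lambda Z_\sigma+b(t)Z_v,\qquad b(t)=\sum_{k=H/2}^{\lambda-H/2}b_kt^k. \tag{7}$$
The unknowns are the elements $Z_v\in R$ and the real coefficients $b_k$ of all the runs. Outside the indicated range $b_k=0$. Define
$$T_j=t^jZ_\sigma+\sum_{k\ge\lambda-j}b_kt^{k-\lambda+j}Z_v,\qquad0\le j\le\lambda,$$
and call $T_j$ *remote* if $K-k_\sigma<j<\lambda$.

**Theorem 5.** *The system (7) has a solution at which its Jacobian is surjective, and which has the following property. For every $v$ and $i$, the remote $T_j$ of the runs at $v$, together with the elements $t^sZ_u$ for all vertices $u$ and $0\le s\le K-k_u$, are linearly independent in $R_i$.*

The solution will have the form $Z_v=t^{d_v}\zeta_v(X)$ and $b=t^{d_\tau-d_v}\beta(X)$, where $\beta$ is a combination of $X,\dots,X^{e-1}$. Then (7) becomes an equation between functions on $\Xi$,
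$$\zeta_\tau=X^e\zeta_\sigma+\beta\zeta_v. \tag{8}$$

*The blocks.* Let the runs of a block be at vertices numbered $1,\dots,4J$, and put $b=0$ where $e=2$. In the first half the odd-numbered $Z$'s are merely multiplied by powers of $t$. So $Z_{2J}$ is a power of $t$ times $Z_0$, plus $Z_1$ times a sum of shifted copies of the $J$ free polynomials $b$.

In (8) this sum can be any combination of $J+1>40$ consecutive powers of $X$. In (7) successive copies are shifted by between $3H/4$ and $5H/4$, and each contains more than $3H/2$ consecutive powers of $t$. So more than $40H=\dim R$ consecutive powers are available. In either system, therefore, the value at vertex $2J$ is a surjective affine function of the coefficients, provided that $Z_1$ is invertible.

In the second half, odd and even exchange roles. Hence a block can connect any invertible pair $(Z_0,Z_1)$ to any invertible pair $(Z_{4J},Z_{4J+1})$, and the derivative of the final pair with respect to the coefficients is surjective. The same is true for (8).

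*The trees.* If the runs of one block are removed from each path, what remains is a set of trees. Each has one fork, join or end as its centre. In a tree the equations can be solved one at a time, working outwards, even if arbitrary terms are added to them. Indeed an ordinary equation can be solved for either $Z_\tau$ or $Z_\sigma$, and the equation of a loop can be solved for the one that is not $Z_v$. The free parameters are the coefficients, the value at the centre, and the value at the predecessor of a fork or at the successor of a join.

A first solution of (8) is obtained by taking $\beta=0$ and powers of $X$ for the $\zeta_v$ outside all the blocks, and then filling in the blocks. At this solution, and so at all nearby ones, the Jacobians of (7) and (8) are surjective. The nearby solutions of (8) form a manifold, and for any choice of removed blocks its projection on to the parameters of the trees is a submersion. Therefore a non-zero polynomial in those parameters is non-zero on a dense open part of the manifold.

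*Independence.* The ring $R_i$ is the direct sum, over $0\le d<H$, of $t^d$ times the functions on $\Xi_i$. Each vector in the theorem lies in one summand. A given summand contains at most one vector $t^sZ_u$, represented by the function $\zeta_u$. It contains at most five remote $T_j$ belonging to $v$, or eight in the case of a loop.

Remove blocks that avoid $u$ and $v$. The Gram determinant of these functions is then a polynomial in the parameters of the trees. Since there are finitely many such determinants, it suffices to make each non-zero by some choice of parameters. By Descartes' rule of signs, any ten distinct powers of $X$ are independent on $\Xi_i$.

Take every $\beta=0$, and take the free values to be powers of $X$. The $T_j$ in question are then distinct powers, so only $\zeta_u$ needs attention. Say that two vertices are in the same *family* if they are connected by pairs $\{\sigma,\tau\}$ of runs other than loops. Families alternate along a path, and a tree has two of them, or three if its centre is a fork. The exponents of different families can be shifted independently, unless the families are linked by a loop. A loop links them by the factor $g=X^7+\beta$ if $\sigma$ is its own vertex, and by $g=X^{-7}(1-\beta)$ at an end. There are four cases.

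(i) *The vertex $u$ and the runs at $v$ lie on one directed chain of pairs $\sigma\to\tau$, possibly including a loop.* The vectors are then distinct powers of $t$, by the definition of "remote".

(ii) *The runs at $v$ are not loops, and $u$ is outside the family of their sources.* If the two families are not linked, a shift makes $\zeta_u$ a different power from the $T_j$. If they are linked, note that independence is an open condition which is unaffected by scaling $g$. So $g$ may be replaced by any of the seven powers occurring in it, and at most five of these cause a coincidence. This argument applies equally to $\zeta_u$ times any fixed power of $X$.

(iii) *The runs at $v$ are not loops, $u$ is in the family of their sources, and (i) does not apply.* The family has then divided near the centre, and $u$ is on another limb. Let the run that determines $\zeta_u$, working outwards, be at $v'$. Varying its $\beta$ alone leaves the $T_j$ fixed, and can add to $\zeta_u$ any multiple of a power of $X$ times $\zeta_{v'}$. As $v'$ is in another family, the argument of (ii) applies.

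(iv) *The run at $v$ is a loop, and (i) does not apply.* If $\sigma=v$, the $T_j$ are among $\zeta_v,X\zeta_v,\dots,X^7\zeta_v$. If $u$ is outside the family of $v$, it is in an unlinked family and a shift suffices. Otherwise vary $\zeta_u$ by multiples of $X\zeta_{v'}$, as in (iii). Either $v'$ is in an unlinked family, or it is in the family of $\tau$, and then $X\zeta_{v'}=X^j\zeta_v$ with $j\ge8$. At an end the argument is reversed: the $T_j$ are among $X^{-7}\zeta_v,\dots,\zeta_v$, and the variation $X^{-1}\zeta_{v'}$ is $X^j\zeta_v$ with $j\le-8$.

This proves Theorem 5.

## 7. Proof that the required vectors exist

Let $\eta>0$ be small, put $q=1-\eta$, and let $M$ be multiplication by $\eta t$ in $R$. Put $z_v=\eta^{k_v}Z_v$ and use (5), where $c_{vu}$ takes the appropriate constant value on each $R_i$. The $Z_v$ and $b_k$ are regarded as variables near the solution of Theorem 5.

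*Closing the runs.* For $s<h$ take $\alpha_s=\alpha_s^\circ$. Then
$$x_h=c_{vu}M^hz_u+Q(M)z_v,$$
where $Q$ is a fixed polynomial with $Q(0)=-\alpha^\circ_{h-1}\ne0$. Put $(\kappa,m)=(1,0)$ if $\sigma=u$, and $(\kappa,m)=(Q(0),h)$ if $\sigma=v$. The inequalities between $k_u$ and $k_v$ give
$$x_h=\kappa\eta^{k_\sigma+h-m}\{t^{h-m}Z_\sigma+O(\eta)\}.$$
Define $\ell=\lambda+m$, $\gamma=\kappa\eta^{k_\sigma+\lambda-k_\tau}$ and
$$\alpha_s=\gamma-\kappa\eta^{k_\sigma+\lambda-k_v-k}b_k,\qquad k=\ell-1-s,\quad h\le s<\ell .$$
Then subtract $\theta_{v\tau}\gamma$ from $\alpha_{\ell-1}$, and finally alter $\alpha_h$ so that
$$\sum_{s=0}^{\ell-1}\alpha_s=y_{vu}-\gamma y_{v\tau}. \tag{9}$$
Since $\sum\alpha_s^\circ=y_{vu}$, the alteration and all the $\alpha_s$ with $s\ge h$ are $O(\eta^{H/2-K})$.

The terms $\gamma$ contribute $-\gamma(I-M^{s-h})z_v$ to $x_s$. Summing (2) therefore gives
$$x_s=\kappa\eta^{k_\sigma+j}\{T_j+O(\eta)\}-\gamma z_v,\qquad j=s-m,\quad h\le s\le\ell, \tag{10}$$
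with the additional term $\theta_{v\tau}\gamma w_v$ when $s=\ell$. The term $\gamma M^{s-h}z_v$ and the effect of altering $\alpha_h$ are absorbed in $O(\eta)$, because $H/2-K>k_\sigma+h+1$.

Thus $x_\ell=\gamma P_{v\tau}$ is equivalent to $Z_\tau=T_\lambda+O(\eta)$. This is (7) with a perturbation that is analytic in all the variables and vanishes at $\eta=0$. By the implicit function theorem, these equations have an exact solution for small $\eta$, which tends to that of Theorem 5. The numbers $\alpha_s$ and $\gamma$ are common to the four rings $R_i$.

*Choosing the inner products.* Fix $i$, and let $L'$ be a complement in $R_i$ of the span of the limiting vectors $t^sZ_u$, $0\le s\le K-k_u$. Identify $R_i$ with $L\oplus L'$ by means of the basis consisting of the corresponding $M^sz_u$ and of $\eta^{K+1/2}$ times a fixed basis of $L'$.

If $x$ tends to a limit whose component in $L'$ is $x'$, then $\eta^jx$ has co-ordinates $O(\eta^{j-K})$ in $L$ and $\eta^{j-K-1/2}\{x'+o(1)\}$ in $L'$. It follows that the matrix of $M$ tends to that of Section 5 on $L$ and to zero on $L'$. Let $G_0$ be the orthogonal sum of the inner product of Theorem 4 and any inner product on $L'$.

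For $s<\ell$, call $x_s$ *near* if $s-m\le K-k_\sigma$, and *remote* otherwise. A near point tends to $x_s^\circ$. This is non-zero, since it has the term $M^sz_u$ if $s\le K-k_u$, and otherwise it is $M^{s-h}Q(M)z_v$ with $\sigma=v$. By (10), a remote point divided by $\kappa\eta^{k_\sigma+j-K-1/2}$ tends to the component of $T_j$ in $L'$.

Let $\mathcal S_v$ consist of $Mw_v$, the $P_{vu}$ with $u\ne v$, and the points $x_s$, $2\le s<\ell$, of the runs at $v$, the remote ones being scaled in this way. The following linear conditions are imposed on a symmetric form:
$$\langle w_u,w_v\rangle=\delta_{uv},\qquad\langle x,w_v\rangle=0\quad(x\in\mathcal S_v). \tag{11}$$
In the limit they are satisfied by $G_0$.

For each $v$, the limiting members of $\mathcal S_v$ are independent modulo the span $W$ of all the $w_u$. To see this, consider a linear relation. The remote points are absent from it, by Theorem 5. For a neighbour $u$, the components in the span of the $M^sz_u$ are $z_u$ from $P_{vu}$, $M^sz_u$ from $x_s^\circ$ with $2\le s\le K-k_u$, and $z_u-Mz_u$ from $w_u$. These are independent, so the corresponding vectors are absent. There remain the $w$'s of other vertices, $w_v$, $Mw_v$, and possibly points $M^{s-h}Q(M)z_v$ with $s-h\ge2$. Their lowest terms are distinct basis vectors, so they too are absent.

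A symmetric form may be prescribed freely on $W$, and between $W$ and a complement of $W$. Hence the conditions (11), with each pair $\{u,v\}$ counted once, are independent in the limit. For small $\eta$ they therefore have a solution $G_\eta$ that tends to $G_0$. It is positive definite, and it gives $\|M\|<1$.

Equations (6) and (11) show that $x_1\perp w_v$ as well, so (b) and (d) hold. For near points (c) follows from Theorem 4 by continuity. For remote points $|Mx_s|/|x_s|\to0$, while
$$|x_{s+1}|^2+\alpha_s^2=|Mx_s|^2,$$
so (c) holds again. Fix a sufficiently small $\eta$, and take $E_i=R_i$ for $i=1,2,3$.

*The remaining dimension.* To form $E_0$, adjoin to $R_0$ an orthogonal vector $\omega=M\omega$ of length $\varepsilon$. Replace $w_v$ by $w_v+\omega$, and $P_{vu}$ by $P_{vu}+y_{vu}\omega$. By (9) the equations $x_\ell=\gamma P_{v\tau}$ remain true. So do (6) and the vector identities in (d), because here $c=1$, $\alpha_0=1-\theta_{vu}$, and $y_{vu}+y_{uv}=2$ on each edge.

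Regarded as conditions on the inner product of $R_0$, the equations (11) are changed only by terms $O(\varepsilon^2)$ in their right-hand sides. As they are independent, they can be satisfied by an $O(\varepsilon^2)$ change in that inner product. For small $\varepsilon$ all the strict inequalities survive. This completes the proof of Theorem 3, and hence of Theorem 1.

## 8. Discussion

Powell showed that an acceptance multiplies the determinant of the scaled directions by $\sqrt\Delta/\mu$, and that this determinant is bounded. One might therefore expect the directions to settle down. However the bound forces only that the factors tend to one, and in the examples the whole computation is carried out in the diminishing excess of $\Delta$ over $\mu^2$.

Theorem 1 also shows that, in the dimension given by Minsky's program, the terminating quadratics cannot be described by finitely many polynomial equations and inequalities. Such a description would give the same answer for all sufficiently small $a>0$.

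The result has three limitations. The number of variables is very large, and the least number for which termination is undecidable is not determined. The coefficients are algebraic, and the use of the implicit function theorem leaves open whether they can be rational. Lastly, the examples depend on exact equations, so nothing is asserted about typical quadratics or about calculations with rounding errors.

## References

BRENT, R. P. (1973). *Algorithms for Minimization without Derivatives*, Prentice-Hall.

FEARNLEY, J., and SAVANI, R. (2015). "The complexity of the simplex method," *Proceedings of the 47th ACM Symposium on Theory of Computing*, p. 201.

KOIRAN, P., COSNARD, M., and GARZON, M. (1994). "Computability with low-dimensional dynamical systems," *Theoretical Computer Science*, Vol. 132, p. 113.

KUO, K.-H., and WU, P. Y. (1989). "Factorization of matrices into partial isometries," *Proceedings of the American Mathematical Society*, Vol. 105, p. 263.

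LEE, Y., BOCHE, H., and KUTYNIOK, G. (2023). "Computability of optimizers," arXiv:2301.06148.

MINSKY, M. L. (1967). *Computation: Finite and Infinite Machines*, Prentice-Hall.

POWELL, M. J. D. (1964). "An efficient method for finding the minimum of a function of several variables without calculating derivatives," *The Computer Journal*, Vol. 7, p. 155.

TARSKI, A. (1951). *A Decision Method for Elementary Algebra and Geometry*, University of California Press.

TOINT, Ph. L., and CALLIER, F. M. (1977). "On the accelerating property of an algorithm for function minimization without calculating derivatives," *Journal of Optimization Theory and Applications*, Vol. 23, p. 531.

ZANGWILL, W. I. (1967). "Minimizing a function without calculating derivatives," *The Computer Journal*, Vol. 10, p. 293.
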